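# Low-Rank Matrix Approximation with Convex Manifold Regularization on Rows and Columns

Claude

*Autonomous unpublished manuscript*

**Abstract**—Zhang and Zhao showed that rank-$r$ approximation with one quadratic manifold penalty can be solved globally. This paper extends global solvability, up to a prescribed relative error, to the sum of any two closed convex penalties that vanish at zero, one invariant under orthogonal transformations from the left and the other from the right. The class contains two-graph, total-variation, multi-graph, and weighted nuclear-norm models. Given exact values and proximal maps of the penalties and exact singular value decompositions, we compute a matrix of rank at most $r$ whose objective value is within a factor $1+\varepsilon$ of the global minimum. The method makes $\exp(\tilde O(r^2/\varepsilon))$ calls to the penalties, independently of the dimensions, the penalty weights, and spectral gaps. For $\varepsilon\le1/800$, every algorithm with this access needs $\exp(\Omega(r^2/\varepsilon))$ calls in the worst case. A direct formula gives the factor 6. For two quadratic penalties, a closed form gives the factor $9/8$ and reduces to the exact solution of Zhang and Zhao when one penalty vanishes.

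**Index Terms**—Matrix factorization, graph regularization, global optimization, proximal map, oracle complexity

## 1 Introduction

A low-rank approximation of a data matrix $A\in\mathbb R^{m\times n}$ is often required to respect a graph on the data points. Following the graph-regularized nonnegative factorization of Cai et al. [2], Zhang and Zhao [1] proposed the model

$$\min_{\operatorname{rank}X\le r}\ \|A-X\|^2+\lambda\operatorname{tr}(X\Phi X^T),\tag{1}$$

where $\|\cdot\|$ is the Frobenius norm, $\lambda\ge0$, and $\Phi\succeq0$. Their main result is that (1) is globally solvable. With $\Psi=I+\lambda\Phi$, a minimizer is $[A\Psi^{-1/2}]_r\Psi^{-1/2}$, where $[\cdot]_r$ denotes a rank-$r$ truncated singular value decomposition (SVD). They also proved that an alternating iteration converges to it, assuming an eigenvalue gap, a nondegenerate start, and exact inner solves.

This argument needs a single quadratic penalty, and many models in use have a different form. A second graph may be placed on the features [3], [4]. The graph total variation $\sum w_{ij}\|x_i-x_j\|_2$ may be imposed on both columns and rows [5]. Relation regularized matrix factorization [6], a competitor discussed in [1], minimizes $\|A-UY\|^2+\alpha(\|U\|^2+\|Y\|^2)+\lambda\operatorname{tr}(YLY^T)$ for a Laplacian $L$. In terms of $X=UY$, its penalty is the weighted nuclear norm $2\sqrt\alpha\,\|X(\alpha I+\lambda L)^{1/2}\|_*$; see [7].

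A second quadratic term already changes the nature of the problem. Add $\mu\operatorname{tr}(X^T\Theta X)$ to (1), and take $r=1$, $A=\operatorname{diag}(1,4)$, and $\lambda\Phi=\mu\Theta=\operatorname{diag}(0,4)$. At the rank-one matrix with rows $(z,x)$ and $(y,xy/z)$, the objective equals

$$16+(1-z)^2+5x^2+5y^2-8xy/z+9x^2y^2/z^2 .$$

Thus $\operatorname{diag}(1,0)$ is a strict local minimizer with value 16, whereas $\operatorname{diag}(0,4/9)$ has the smaller value $137/9$.

The available global guarantees are of three kinds. For smooth, strongly convex objectives, thresholding and local search reach the optimal rank-$r$ value by raising the rank [8], [9], [10]. For example, Axiotis and Sviridenko [10] reach additive error $\epsilon$ with rank $O(r(\kappa+\log(\Delta/\epsilon)))$, where $\kappa$ is the condition number and $\Delta$ the initial gap. Such bounds deteriorate with the penalty weights and do not cover nonsmooth penalties. For weighted least squares with a low-rank weight matrix, there are approximation schemes that keep the rank [11], [12], and a faster method whose output need not have low rank [13]. They rely on the quadratic form of the objective. Finally, the convex relaxation of Grussler et al. [14] admits general convex constraints, but it certifies a solution only when the duality gap vanishes.

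Our aim is a global guarantee that keeps the rank $r$ and covers all the penalties above. We consider

$$f^*=\min_{\operatorname{rank}X\le r}f(X),\qquad f(X)=\|A-X\|^2+R_1(X)+R_2(X).\tag{2}$$

Throughout, $R_1,R_2:\mathbb R^{m\times n}\to[0,\infty]$ are lower semicontinuous and convex, they vanish at zero, and

$$R_1(OX)=R_1(X),\qquad R_2(XO')=R_2(X)\quad\text{for all orthogonal }O,O'.\tag{3}$$

Condition (3) says that $R_1$ depends only on the inner products between the columns, and $R_2$ only on those between the rows. Maxima over several graphs, group sparsity, and hard bounds $\|x_i-x_j\|_2\le d_{ij}$ are also allowed.

A *call* returns a value of $R_i$ or of its proximal map. Calls, arithmetic, and SVDs are taken to be exact. The results are as follows.

- For every instance of (2) and $0<\varepsilon\le1$, a matrix of rank at most $r$ with $f\le(1+\varepsilon)f^*$ is found with $\exp\big(O(\frac{r^2}{\varepsilon}\log\frac2\varepsilon\log\frac{2r}\varepsilon)\big)$ calls (Theorem 3, the main result).
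- For $\varepsilon\le1/800$, this exponent is optimal up to the logarithmic factors in the worst case over the class, even for randomized algorithms (Theorem 5).
- One truncated SVD and two calls give $f\le6f^*$ (Theorem 1). For two quadratic penalties, a closed form gives $f\le cf^*$ with $c\le9/8$, and $c=1$ for model (1) (Theorem 2).
- The factor $1+\varepsilon$ needs only $O(\frac1\varepsilon\log\frac2\varepsilon)$ calls if $\sigma_r(A)^2\ge81f^*$, or if the output may have rank $\lceil36r/\varepsilon^2\rceil$ (Theorem 4).

We know of no earlier relative-error guarantee for the class (2). For model (1) itself, the formula of [1] is exact and remains the method of choice.

Section 2 analyzes the model and gives the direct formulas. Section 3 describes two iterative algorithms, and Section 4 proves their guarantees. Section 5 contains the lower bound, and Section 6 concludes.

## 2 Convex Manifold Regularized Low-Rank Approximation

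The function $f$ is lower semicontinuous and coercive, and $f(0)$ is finite, so (2) has a minimizer. Fix one, call it $X^*$, and write $R=R_1+R_2$ and $a=\|A-X^*\|$. Then $f^*=a^2+R(X^*)$. The Eckart–Young theorem gives, for $s\ge r$,

$$\|A-[A]_r\|\le a,\qquad\|X^*-[A]_r\|\le2a,\qquad(s-r)\,\sigma_{s+1}(A)^2\le a^2.\tag{4}$$

Singular values with index above $\min(m,n)$ are zero. We also use the elementary inequality

$$\|X+Y\|^2\le\frac{\|X\|^2}{h}+\frac{\|Y\|^2}{1-h},\qquad0<h<1.\tag{5}$$

For $h>0$, define the proximal maps and their composition by

$$P_i^h(Z)=\arg\min_X\big\{\|X-Z\|^2+hR_i(X)\big\},\qquad S_h=P_2^h\circ P_1^h .$$

For model (1), $P_1^h(Z)=Z(I+h\lambda\Phi)^{-1}$, which requires linear systems of the type solved in [1]. The proximal map of the sum $R$ can raise the rank. We show that $S_h$ does not, and that it can nevertheless take the place of that map.

First, $R_1$ is monotone:

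$$X^TX\preceq Z^TZ\quad\Longrightarrow\quad R_1(X)\le R_1(Z).\tag{6}$$

Indeed, the hypothesis gives $X=MZ$ for a square matrix $M$ with $\|M\|_2\le1$. By its SVD, $M$ is a convex combination of orthogonal matrices. Convexity and (3) now give (6).

Next, let $X_1=P_1^h(Z)$, and let $w\in\mathbb R^m$ be a unit vector. For $0\le t\le1$, replacing $X_1$ by $(I-tww^T)X_1$ does not increase $R_1$, by (6). So it cannot decrease the distance to $Z$. Differentiating at $t=0$ gives $\|X_1^Tw\|^2\le(X_1^Tw)^T(Z^Tw)$, and hence $\|X_1^Tw\|\le\|Z^Tw\|$. Therefore $X_1X_1^T\preceq ZZ^T$. In particular, the column space of $X_1$ lies in that of $Z$.

The transposed argument shows that $X_2=P_2^h(X_1)$ satisfies $X_2^TX_2\preceq X_1^TX_1$. Thus $\operatorname{rank}X_2\le\operatorname{rank}Z$. By (6), we also have $R_1(X_2)\le R_1(X_1)$: the second proximal step never undoes the work of the first.

Finally, strong convexity of the two proximal problems gives, for every $Y$,

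$$hR_1(X_1)+\|X_1-Z\|^2+\|X_1-Y\|^2\le hR_1(Y)+\|Z-Y\|^2,$$

$$hR_2(X_2)+\|X_2-X_1\|^2+\|X_2-Y\|^2\le hR_2(Y)+\|X_1-Y\|^2 .$$

Adding these and using $R_1(X_2)\le R_1(X_1)$ proves the following lemma.

**Lemma 1.** *Let $X_1=P_1^h(Z)$ and $X_2=S_h(Z)$. Then $\operatorname{rank}X_2\le\operatorname{rank}Z$, and for every $Y$,*

$$hR(X_2)+\|X_2-Y\|^2+\|X_1-Z\|^2+\|X_2-X_1\|^2\le hR(Y)+\|Z-Y\|^2.\tag{7}$$

The link between (6) and column spaces is familiar from matrix representer theorems [15]. Compositions of proximal maps are studied in [16], [17]. The usual analysis [17] has an error term that depends on Lipschitz constants. Inequality (7) has none, and this is why the penalty weights disappear from our bounds.

Lemma 1 yields a direct algorithm at once.

**Direct algorithm.**

1. Compute $[A]_r$.
2. Return $\hat X=S_1([A]_r)$.

To analyze it, put $X_1=P_1^1([A]_r)$, $p=\|X_1-[A]_r\|$, and $q=\|\hat X-X_1\|$. The columns of $X_1$ lie in the column space of $[A]_r$, so $\|A-X_1\|^2=\|A-[A]_r\|^2+p^2\le a^2+p^2$. Passing through $X_1$ and through $X^*$, respectively, we get

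$$\|A-\hat X\|^2\le2(a^2+p^2+q^2),\qquad\|A-\hat X\|^2\le2\big(a^2+\|\hat X-X^*\|^2\big).$$

By (7) and (4),

$$R(\hat X)+\|\hat X-X^*\|^2+p^2+q^2\le R(X^*)+4a^2 .$$

Adding the average of the first two bounds to the third gives $f(\hat X)\le R(X^*)+6a^2$.

If $R_2=0$, the argument used for $k$-means in [18] does better. Let $\Pi$ be the orthogonal projector onto the column space of $[A]_r$, so that $\Pi A=[A]_r$. Comparing $\hat X=X_1$ with $\Pi X^*$ and using (6), we have

$$p^2+R_1(\hat X)\le\|\Pi(A-X^*)\|^2+R_1(\Pi X^*)\le a^2+R_1(X^*).$$

Hence $f(\hat X)\le R(X^*)+2a^2$. We have obtained the first theorem.

**Theorem 1.** *The matrix $\hat X$ has rank at most $r$ and satisfies $f(\hat X)\le6f^*$. If $R_2=0$, then $f(\hat X)\le2f^*$.*

For quadratic penalties, the closed form of [1] has a sharper extension. Let $R_1(X)=\lambda\operatorname{tr}(X\Phi X^T)$ and $R_2(X)=\mu\operatorname{tr}(X^T\Theta X)$, with $\lambda,\mu\ge0$ and $\Phi,\Theta\succeq0$. Put

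$$\Sigma=I+\mu\Theta,\qquad\Psi=I+\lambda\Phi,\qquad B=\Sigma^{-1/2}A\Psi^{-1/2}.$$

Adding a nonnegative interaction term completes the square:

$$g(X):=f(X)+\lambda\mu\operatorname{tr}(X^T\Theta X\Phi)=\|A\|^2-\|B\|^2+\|B-\Sigma^{1/2}X\Psi^{1/2}\|^2 .$$

Thus $g$ is minimized over rank at most $r$ by $\tilde X=\Sigma^{-1/2}[B]_r\Psi^{-1/2}$. This two-sided SVD is known [19], [20]. We now compare it with the optimum of $f$.

Choose an orthonormal basis $u_i$ of the column space of $X^*$ with $\mu u_i^T\Theta u_j=x_i\delta_{ij}$. Let $v_j$ be orthonormal eigenvectors of $\lambda\Phi$, with eigenvalues $y_j$. Set $\alpha_{ij}=u_i^TAv_j$ and $c_0=\|A\|^2-\sum\alpha_{ij}^2\ge0$. The matrices $\sum\xi_{ij}u_iv_j^T$ have rank at most $r$ and include $X^*$. On them, both $f$ and $g$ separate in the $\xi_{ij}$. Minimizing each coordinate gives

$$f^*=c_0+\sum_{i,j}\alpha_{ij}^2\Big(1-\frac1{1+x_i+y_j}\Big),\qquad g(\tilde X)\le c_0+\sum_{i,j}\alpha_{ij}^2\Big(1-\frac1{(1+x_i)(1+y_j)}\Big).$$

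The second bracket equals the first multiplied by $\chi(x_i,y_j)$, where

$$\chi(x,y)=1+\frac{xy}{(x+y)(1+x)(1+y)},\qquad\chi(0,0)=1.$$

The arithmetic–geometric mean inequality gives $(x+y)(1+x)(1+y)\ge8xy$, so $\chi\le9/8$. This proves the next statement.

**Theorem 2.** *For the two quadratic penalties above, let $c$ be the maximum of $\chi$ on $[0,\mu\|\Theta\|_2]\times[0,\lambda\|\Phi\|_2]$. Then*

$$f^*\le f(\tilde X)\le\|A\|^2-\|[B]_r\|^2\le c\,f^*\le\tfrac98f^* .$$

*If $\mu=0$, then $c=1$ and $\tilde X$ is the global minimizer of (1) given in [1].*

The bound $\|A\|^2-\|[B]_r\|^2\le\frac98f^*$ is an equality for $m=n=r=1$ and $\lambda\Phi=\mu\Theta=1$.

## 3 Iteration Methods

We return to general penalties. By (7), a proximal step controls the penalty in terms of the distance from its input to $X^*$. The difficulty lies in the return to rank $r$, since a truncated SVD can move a matrix away from $X^*$.

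The main algorithm avoids this by using the projection of $X^*$ onto the column and row spaces found so far. That projection has rank at most $r$, and it is the closest matrix to $X^*$ with columns and rows in those spaces. It is unknown, but it is described by few numbers, which can be enumerated. Enumeration over a fixed leading singular subspace is a known device; see [21]. Here the subspaces must grow during the run, because the penalties pull both factors out of the leading singular subspaces of $A$.

Given $0<\varepsilon\le1$, set

$$h=\frac\varepsilon5,\quad s=r+\Big\lceil\frac{4r}h\Big\rceil,\quad K=1+\Big\lceil\frac3h\ln\frac4{h^2}\Big\rceil,\quad D=s+rK,\quad M=\Big\lceil\frac{20\sqrt{2rD}}h\Big\rceil .$$

A *table* is a $D\times2r$ matrix with entries in $\{j/M:j\in\mathbb Z,\ |j|\le M\}$. All ties and choices of bases are resolved by a fixed rule.

**Algorithm G: Global algorithm at rank $r$.**

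1. Compute $\hat X$ and $\varphi=f(\hat X)$. If $\varphi=0$, return $\hat X$.
2. Let $U_0$ and $V_0$ consist of the leading $\min(s,m,n)$ left and right singular vectors of $A$.
3. For every pair of tables $(C,C')$, start from $U_0,V_0$ and do the following for $k=0,\dots,K-1$.
   - a. Let $C_k$ consist of as many leading rows of $C$ as $U_k$ has columns. Define $C_k'$ from $C'$ and $V_k$ in the same way.
   - b. Set $\hat Y_k=[A]_r+2\sqrt\varphi\,U_kC_k(V_kC_k')^T$ and $Y_k=[\hat Y_k]_r$.
   - c. Set $X_{k+1}=S_h(Y_k)$.
   - d. Append at most $r$ orthonormal columns to each of $U_k$ and $V_k$, so that the resulting $U_{k+1}$ and $V_{k+1}$ also span the columns and rows of $X_{k+1}$.
4. Among all computed matrices $X_k$, return one with the smallest value of $f$.

By Lemma 1, every candidate has rank at most $r$. There are $(2M+1)^{4rD}$ pairs of tables, and each needs $O(K)$ calls and $O(K)$ standard matrix operations. Since $D=O(\frac r\varepsilon\log\frac2\varepsilon)$ and $\log M=O(\log\frac{2r}\varepsilon)$, the number of calls is at most

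$$\exp\Big(O\Big(\frac{r^2}\varepsilon\log\frac2\varepsilon\,\log\frac{2r}\varepsilon\Big)\Big).\tag{8}$$

The arithmetic cost is at most (8) times a polynomial in $m$ and $n$.

When truncation is nearly nonexpansive, no enumeration is needed. The second algorithm is a hard thresholding iteration with a working rank $s\ge r$, and it has its own values of $h$ and $K$.

**Algorithm P: Plain iteration.**

1. Set $h=\varepsilon/3$, $K=\lceil\frac2h\ln\frac5{h^2}\rceil$, and $X_0=[A]_r$.
2. For $k=0,\dots,K-1$, set $Z_k=(1-h)X_k+hA$ and $X_{k+1}=S_h([Z_k]_s)$.
3. Return the best of $X_1,\dots,X_K$.

## 4 Convergence Analysis

### 4.1 The Global Algorithm

By Theorem 1, $f^*\le\varphi\le6f^*$. We may assume $\varphi>0$. For a given run, define

$$Y_k^*=U_kU_k^TX^*V_kV_k^T,\qquad e_k=\|X^*-Y_k^*\|^2 .$$

The matrix $Y_k^*$ has rank at most $r$. It is the orthogonal projection of $X^*$ onto the linear space $\mathcal L_k$ of matrices $U_kWV_k^T$. This space contains $[A]_r$, $[A]_s$, $\hat Y_k$, and $Y_k$, and it contains $X_k$ for $k\ge1$.

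We first show that some pair of tables makes $Y_k$ close to $Y_k^*$ at every step. The matrix $X^*-[A]_r$ has rank at most $2r$ and norm at most $2\sqrt\varphi$. Its SVD therefore gives

$$X^*-[A]_r=2\sqrt\varphi\,EG^T,\qquad\|E\|\le1,\quad\|G\|_2\le1,$$

where $E$ and $G$ have $2r$ columns. Consequently,

$$Y_k^*=[A]_r+2\sqrt\varphi\,U_k(U_k^TE)(V_k^TG)^TV_k^T .$$

Construct the tables along the run. When the $i$th left basis vector $u_i$ is created, define row $i$ of $C$ by rounding each entry of $u_i^TE$ toward zero to a multiple of $1/M$. Define the rows of $C'$ from $v_i^TG$ in the same way, and fill unused rows with zeros. All these entries lie in $[-1,1]$. The construction is not circular, because a basis vector depends only on table rows defined before it is created.

With $\eta=\sqrt{2rD}/M\le h/20$, we have

$$\|C_k\|\le1,\qquad\|C_k-U_k^TE\|\le\eta,\qquad\|C_k'-V_k^TG\|\le\eta .$$

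It follows that

$$\|C_kC_k'^T-(U_k^TE)(V_k^TG)^T\|\le\|C_k\|\,\|C_k'-V_k^TG\|+\|C_k-U_k^TE\|\,\|V_k^TG\|_2\le2\eta .$$

Hence $\|\hat Y_k-Y_k^*\|\le4\eta\sqrt\varphi$. Since $Y_k^*$ has rank at most $r$, truncating $\hat Y_k$ at most doubles this distance. Therefore

$$\|Y_k-Y_k^*\|^2\le64\eta^2\varphi\le h^2f^*.\tag{9}$$

From now on we follow this run.

Next, we show that projecting $X^*$ costs little in the fit to the data. The matrix $\Delta=X^*-Y_k^*$ is orthogonal to $\mathcal L_k$ and has rank at most $2r$. Thus

$$\|A-Y_k^*\|^2=a^2-e_k+2\langle A-[A]_s,\Delta\rangle\le a^2-e_k+2\sigma_{s+1}(A)\sqrt{2re_k}.$$

The last term is at most $e_k/2+4r\sigma_{s+1}(A)^2$. By (4) and $s-r\ge4r/h$,

$$\|A-Y_k^*\|^2\le(1+h)a^2-e_k/2.\tag{10}$$

Now consider one step, and put $b=\|X_{k+1}-Y_{k+1}^*\|^2$. Since $X_{k+1}\in\mathcal L_{k+1}$ and $Y_k\in\mathcal L_k$, the Pythagorean theorem and (9) give

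$$\|X_{k+1}-X^*\|^2=e_{k+1}+b,\qquad\|Y_k-X^*\|^2\le e_k+h^2f^* .$$

Applying (7) with $Z=Y_k$ and $Y=X^*$, we obtain

$$R(X_{k+1})+\frac bh\le R(X^*)+\frac{e_k-e_{k+1}}h+hf^* .$$

On the other hand, (5) and (10) give

$$\|A-X_{k+1}\|^2\le\frac bh+\frac{1+h}{1-h}a^2-\frac{e_{k+1}}2 .$$

The terms $b/h$ cancel in the sum. Because $\frac{1+h}{1-h}\le1+3h$, we arrive at

$$f(X_{k+1})\le f^*+3ha^2+hf^*+\frac{e_k-(1+h/2)e_{k+1}}h.\tag{11}$$

So each step either gives a nearly optimal matrix or brings the subspaces closer to $X^*$.

The second alternative cannot occur at every step. Suppose that $e_k-(1+h/2)e_{k+1}>h^2a^2$ for all $k<K$. By (4), $e_0\le\|X^*-[A]_r\|^2\le4a^2$. Using $\ln(1+h/2)\ge h/3$ and the definition of $K$, we get

$$h^2a^2<e_{K-1}\le4a^2(1+h/2)^{-(K-1)}\le h^2a^2,$$

which is impossible. Hence the last term of (11) is at most $ha^2$ for some $k<K$, and then $f(X_{k+1})\le(1+5h)f^*$. This completes the proof of the main theorem.

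**Theorem 3.** *For every instance of (2) and every $0<\varepsilon\le1$, Algorithm G returns a matrix $X$ with*

$$\operatorname{rank}X\le r,\qquad f(X)\le(1+\varepsilon)f^* .$$

*The number of calls is bounded by (8), with an absolute constant in the exponent.*

### 4.2 The Plain Iteration

We need an estimate for truncation. For $\tau=\sqrt{r/s}$ it follows from the relative concavity bound of Liu and Barber [9]. We prove the form used here.

Let $s\ge r$ and $0<\tau<1$, and suppose that

$$\sigma_{s+1}(Z)\le\tau\sqrt{s/r}\;\sigma_s(Z).\tag{12}$$

Write $Y=[Z]_s$ and $N=Z-Y$. The nonzero singular values of $W=Y+N/\tau$ are those of $Y$ together with those of $N/\tau$. Suppose that $j$ of the $r$ largest come from $N/\tau$. Their squares sum to at most $j(s/r)\sigma_s(Z)^2$. The $s-r+j$ unused singular values of $Y$ are each at least $\sigma_s(Z)$, and $s-r+j\ge js/r$. Therefore $\|[W]_r\|^2\le\|Y\|^2$.

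By the Eckart–Young theorem, $\|X^*-W\|^2\ge\|W\|^2-\|Y\|^2=\|N/\tau\|^2$. Expanding the left side gives $2\langle N,X^*-Y\rangle\le\tau\|X^*-Y\|^2$, and hence

$$(1-\tau)\,\|[Z]_s-X^*\|^2\le\|Z-X^*\|^2.\tag{13}$$

In Algorithm P, put $d_k=\|X_k-X^*\|^2$ and $\rho_k=\|A-X_k\|^2$. Then

$$\|Z_k-X^*\|^2=(1-h)(d_k-h\rho_k)+ha^2 .$$

If $Z_k$ satisfies (12) with $\tau=h/2$, then (7) and (13) give

$$(1-h/2)\big(d_{k+1}+hR(X_{k+1})-hR(X^*)\big)\le(1-h)(d_k-h\rho_k)+ha^2.\tag{14}$$

Condition (12) with $\tau=h/2$ holds automatically if $s\ge4r/h^2=36r/\varepsilon^2$.

It also holds at every step if $s=r$ and $\sigma:=\sigma_r(A)\ge9\sqrt{f^*}$. To see this, we prove $d_k\le4f^*$ by induction, starting from (4). If $d_k\le4f^*$, then $\|A-X_k\|\le3\sqrt{f^*}\le\sigma/3$. Weyl's inequalities give $\sigma_{r+1}(Z_k)\le h\sigma/3$ and $\sigma_r(Z_k)\ge2\sigma/3$, which imply (12). Then (14) yields

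$$(1-h/2)d_{k+1}\le(1-h)d_k+hf^*\le4(1-h/2)f^*,$$

which closes the induction.

In either case, define

$$\Omega_k=d_k-h\rho_k+\frac{ha^2}{1-h},\qquad\gamma=\frac{1-h}{1-h/2}\le e^{-h/2}.$$

By (5), $\Omega_k\ge0$, and by (4), $\Omega_0\le5a^2$. Substituting $R(X_{k+1})=f(X_{k+1})-\rho_{k+1}$ and $R(X^*)=f^*-a^2$ turns (14) into

$$\Omega_{k+1}+h\big(f(X_{k+1})-f^*\big)\le\gamma\,\Omega_k+\frac{h^2a^2}{1-h}.$$

Suppose that $f(X_k)>f^*+\varepsilon a^2$ for all $k=1,\dots,K$. Since $\varepsilon\ge2h/(1-h)$, we would have $\Omega_{k+1}<\gamma\Omega_k-h^2a^2$ at every step. This gives $\Omega_K<5\gamma^Ka^2-h^2a^2\le0$, a contradiction. The result is summarized below.

**Theorem 4.** *Let $0<\varepsilon\le1$. Assume either that $s\ge36r/\varepsilon^2$, or that $s=r$ and $\sigma_r(A)^2\ge81f^*$. Then Algorithm P returns a matrix of rank at most $s$ with $f\le(1+\varepsilon)f^*$, using $O(\frac1\varepsilon\log\frac2\varepsilon)$ calls.*

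Since $f^*\le f(\hat X)$, the condition $\sigma_r(A)^2\ge81f(\hat X)$ is a computable sufficient test for the second case.

## 5 Optimality of the Cost

We now show that the exponential cost in Theorem 3 cannot be removed. The algorithm may be randomized and may do unlimited computation, but it learns about the penalty only through calls. The construction hides a good solution in a spike attached to a ball, in the manner of oracle lower bounds for convex bodies [22].

Let $0<\varepsilon\le1/800$ and $d=\lfloor r/(8\varepsilon)\rfloor$. Then $d\ge100r$ and $d\ge r/(9\varepsilon)$. Take $A=I_d$ and $R_2=0$. Let $\Gamma\in\mathbb R^{d\times r}$ have independent $N(0,1/d)$ entries, and define

$$\mathcal B=\{X:\|X\|\le\sqrt r/2\},\qquad\mathcal C=\operatorname{conv}\big(\mathcal B\cup\{O\Gamma^T:O\in\mathbb R^{d\times r},\ \|O\|_2\le1\}\big).$$

Let $R_1$ be zero on $\mathcal C$ and infinite elsewhere. The set $\mathcal C$ is compact and convex, contains zero, and is invariant under orthogonal transformations from the left. So this is an instance of (2), and every $P_1^h$ is the projection onto $\mathcal C$.

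*The optimum is small.* Take the thin SVD $\Gamma=USV^T$ and $O=UV^T$. The matrix $O\Gamma^T=USU^T$ is feasible, so

$$f^*\le d-r+\sum_{i=1}^r(1-\sigma_i(\Gamma))^2\le d-r+\|\Gamma^T\Gamma-I\|^2 .$$

The last term has mean $r(r+1)/d\le r/50$. By Markov's inequality, $f^*\le d-7r/8$ with probability at least $5/6$. On this event, $\varepsilon d\le r/8$ gives

$$(1+\varepsilon)f^*<d-3r/4.\tag{15}$$

*The ball contains no good solution.* If $X\in\mathcal B$ has rank at most $r$, then

$$f(X)\ge d-2\sqrt r\,\|X\|+\|X\|^2\ge d-3r/4.\tag{16}$$

*Most calls do not see the spike.* The support function of $\mathcal C$ at $Z$ is $\max\{\frac{\sqrt r}2\|Z\|,\ \|Z\Gamma\|_*\}$. Call $Z$ *quiet* if $\|Z\Gamma\|_*\le\frac{\sqrt r}2\|Z\|$. A call at a quiet $Z$ has the same answer for $\mathcal C$ as for $\mathcal B$. This is clear for $Z\in\mathcal B$. For $Z\notin\mathcal B$, the point $X=\frac{\sqrt r}2Z/\|Z\|$ maximizes $\langle Z,\cdot\rangle$ over $\mathcal C$, and $Z-X$ is a positive multiple of $Z$. Hence $X$ is the projection of $Z$ onto both sets, and $Z\notin\mathcal C$.

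We use Gaussian concentration [23, Theorem 5.6]: a 1-Lipschitz function of independent $N(0,1/d)$ variables exceeds its mean by $t$ with probability at most $e^{-dt^2/2}$. Fix $Z$ with $\|Z\|=1$. The function $\Gamma\mapsto\|Z\Gamma\|_*$ is 1-Lipschitz, because $\|Z\Delta\|_*\le\|Z\|\|\Delta\|$. Its mean is at most

$$\sqrt r\,\big(\mathbb E\|Z\Gamma\|^2\big)^{1/2}=r/\sqrt d\le\sqrt r/4 .$$

Taking $t=\sqrt r/4$ shows that any fixed matrix fails to be quiet with probability at most $e^{-rd/32}$.

Now consider an algorithm that makes at most $q$ calls. Fix its random choices, and run it for at most $q$ calls with the answers for $\mathcal B$. Its queries and its output do not depend on $\Gamma$. With probability at least $1-(q+1)e^{-rd/32}$, all these matrices are quiet. In that case the run on $\mathcal C$ is identical, and the output either lies outside $\mathcal C$ or lies in $\mathcal B$. An output of rank at most $r$ then has $f\ge d-3r/4$, by (16).

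By (15), the probability of success, averaged over $\Gamma$ and the random choices, is at most $\frac16+(q+1)e^{-rd/32}$. This can reach $2/3$ only if $q+1\ge\frac12e^{rd/32}$. We have thus established the lower bound.

**Theorem 5.** *Let $r\ge1$ and $0<\varepsilon\le1/800$. Suppose that an algorithm accesses the penalties only through at most $q$ calls and, on every instance of (2), returns a matrix of rank at most $r$ with $f\le(1+\varepsilon)f^*$ with probability at least $2/3$. Then*

$$q+1\ge\tfrac12\exp\Big(\frac{r^2}{288\,\varepsilon}\Big).$$

*This holds even if $R_2=0$ and $A$ is the identity matrix of order $\lfloor r/(8\varepsilon)\rfloor$.*

Theorems 3 and 5 determine the logarithm of the worst-case number of calls up to a factor $O(\log\frac2\varepsilon\log\frac{2r}\varepsilon)$. Theorem 5 also shows that the exact conclusion of [1] cannot be obtained for the whole class with a number of calls depending only on $r$. It does not exclude faster methods for particular, explicitly given penalties.

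## 6 Conclusions

The global solvability of manifold regularized low-rank approximation extends, with arbitrarily small relative error and no increase in rank, to convex orthogonally invariant penalties on both the columns and the rows. The reason is that the two proximal maps do not raise the rank, and neither increases the other penalty. The number of calls is independent of the dimensions and the weights, and its exponent is optimal up to logarithmic factors.

Algorithm G is a theoretical tool. The direct formulas and Algorithm P are much cheaper, but we have not tested them numerically. All guarantees concern objective values and assume exact proximal maps. It remains to remove the logarithmic factors from (8) and to find the best approximation factor attainable with polynomially many calls, which lies between $1+1/800$ and 6.
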